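# The Second Term in the Large-Risk Limit of Discounted, Finite-State Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a finite, partially observed Markov Decision Process (MDP) with discount factor $\beta$, the optimal risk-sensitive cost tends to the minimax cost as the risk parameter $\gamma$ grows. We show that the gap is $O(\gamma^{-1}\log\gamma)$. If the costs are observed, or if $1/\beta$ is a Pisot number and the costs lie in $\mathbb Q(\beta)$, the coefficient of $\gamma^{-1}\log\gamma$ is asymptotically a continuous function of $\log_{1/\beta}(\gamma/\log\gamma)$ with integer period. Such an expansion holds for all finite MDPs with rational costs if and only if $1/\beta$ is a Pisot number. A machine overhaul example shows that the coefficient can oscillate, for every $\beta$.

**Key Words:** Risk-Sensitive Control, Minimax Control, Markov Decision Processes, Partial Observations, Pisot Numbers

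## 1 Introduction

A risk-sensitive controller minimizes an exponential moment of the total cost, while a minimax controller minimizes the largest cost that can occur. The first criterion approaches the second as the risk parameter $\gamma$ grows. The size of the gap determines how well one design can stand in for the other.

Exponential criteria for MDPs go back to [HM72]. Discounted costs are treated in [CS87], and partial observations in [BJ97] and [BR17]. Recent work on the discounted problem includes horizon truncation bounds [HPGR22] and the small-risk and vanishing discount limits [BPS26].

The closest earlier work is that of Coraluppi and Marcus [CM99]. They identify the minimax value $W$ of a partially observed MDP as the limit of the risk-sensitive value $V(\gamma)$, and use this to obtain minimax dynamic programming equations. They give no rate. The discounted minimax problem is developed further in [DFVM23], with particular attention to observed costs. We know of no earlier description of the next term in the limit.

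Periodic fluctuations are familiar in the moments of uncontrolled discounted sums [GP96]. There they form a bounded factor, which corresponds to a term of order $1/\gamma$ in the value. The arithmetic of the discount factor is known to govern the determinization of discounted-sum automata ([BH14], [Bok24]).

In this paper, we sharpen the infinite horizon limit of [CM99] to

$$V(\gamma)=W-\frac{\log\gamma}{\gamma}\Big[\Psi\Big(\log_{1/\beta}\frac{\gamma}{\log\gamma}\Big)+o(1)\Big],\tag{1}$$

where $\Psi$ is continuous and has an integer period (Theorem 1). This requires a discreteness condition on accumulated costs, but no irreducibility or mixing. The condition holds if the costs are observed, and also if $1/\beta$ is a Pisot number and the costs lie in $\mathbb Q(\beta)$.

We then show that the arithmetic restriction is exact. If $1/\beta$ is not a Pisot number, (1) fails for some MDP with rational costs (Theorem 2). Finally, we compute a nonconstant $\Psi$ in a small example.

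## 2 Risk-Sensitive and Minimax Values

The state, control and observation spaces $X$, $U$, $Y$ are finite, and $x_0$ has distribution $\pi_0$. Under control $u$, the system moves from $x$ to $x'$ and emits $y$ with probability $P_{xx'}(u)Q_{x'y}(u)$. A policy $\mu$ selects $u_k$ as a function of $y_1,\dots,y_k$. Fix $0<\beta<1$ and a cost $c\ge0$, and put

$$\lambda=\frac1\beta,\qquad C=\sum_{k\ge0}\beta^kc(x_k,u_k,x_{k+1}),\qquad M=\frac{\max c}{1-\beta}.$$

We write $C_n$ for the sum of the first $n$ terms of $C$. Let $\bar J(\mu)$ be the supremum of $C$ over the trajectories whose finite prefixes have positive probability under $\mu$. Let $\bar J(\mu,x)$ be the same quantity when $x_0=x$. The two values are

$$V(\gamma)=\min_\mu\frac1\gamma\log E^\mu e^{\gamma C},\qquad W=\min_\mu\bar J(\mu).$$

The minima are attained, since the objectives are continuous on the compact product space of policies.

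**Lemma 1 (Uniform Laplace Bound).** Let $p$ be the least positive number among the $\pi_0(x)$ and the $P_{xx'}(u)Q_{x'y}(u)$. Put $\kappa=\log(1/p)/\log\lambda$ and $\kappa'=M+2\log(1/p)$. For every $\mu$ and $\gamma\ge1$,

$$e^{-\kappa'}\gamma^{-\kappa}e^{\gamma\bar J(\mu)}\le E^\mu e^{\gamma C}\le e^{\gamma\bar J(\mu)}.$$

The same bounds hold from any given initial state.

*Proof.* The upper bound is clear. Fix a possible trajectory with cost $C^*$, and let $n=\lceil\log_\lambda\gamma\rceil$. Its first $n$ steps occur with probability at least $p^{n+1}\ge p^2\gamma^{-\kappa}$. On that event, $C\ge C^*-M/\gamma$. □

Thus every MDP satisfies

$$0\le W-V(\gamma)\le(\kappa\log\gamma+\kappa')/\gamma.\tag{2}$$

Write $t(\gamma)=\log_\lambda(\gamma/\log\gamma)$. We say that an MDP has a *periodic expansion* if (1) holds as $\gamma\to\infty$ for a continuous $\Psi$ with an integer period.

Adding a constant to $c$ does not affect this property, so our examples may use signed costs. The property is also unaffected if each cost is stored in the state and charged one period later, which replaces $V(\gamma)$ by $\beta V(\beta\gamma)$. Hence all examples can be given nonnegative costs of the form $c(x,u)$, as in [CM99].

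A *history* is a sequence $h=(u_0,y_1,\dots,u_{n-1},y_n)$. Its *paths* are the state sequences $\omega=(x_0,\dots,x_n)$ that have positive probability jointly with these observations, under these controls. Let $\Gamma$ be the set of all numbers $\lambda^n(C_n(\omega)-C_n(\omega'))$, where $n\ge0$ and $\omega,\omega'$ are paths of one history of length $n$. Our condition is the following.

**(F)** Every bounded interval contains only finitely many points of $\Gamma$.

A *Pisot number* is a real algebraic integer greater than 1 whose other conjugates have modulus less than 1. The integers $2,3,\dots$ are examples.

**Lemma 2 (Sufficient Conditions).** Condition (F) holds in each of the following cases.

(a) The costs are observed, that is, $c(x_k,u_k,x_{k+1})$ is determined by the history up to $y_{k+1}$.

(b) $\lambda$ is a Pisot number and the costs lie in $\mathbb Q(\beta)$.

*Proof.* In case (a), $\Gamma=\{0\}$. Case (b) is Garsia's argument [Gar62]. A point of $\Gamma$ has the form $\sum_{j=1}^nd_j\lambda^j$, with the $d_j$ in a fixed finite subset of $\mathbb Q(\lambda)$. After multiplication by a common denominator, these sums are algebraic integers of $\mathbb Q(\lambda)$ whose other conjugates are uniformly bounded. Only finitely many such integers lie in a bounded interval. □

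## 3 The Finite Horizon

In Section 4 we reduce $W-V(\gamma)$ to a finite horizon problem for products of nonnegative matrices. Growth rates of matrix games are studied in [AGM24], for matrices that are invertible or preserve the interior of a cone. Our matrices need not do either, and our terminal cost grows with the horizon.

We therefore compare horizons directly, by slowing a strategy down. The idea of pumping repeated factors comes from [Sim90] and [CD16], where there is no opponent. The balancing step below is in the spirit of [Bla56].

### 3.1 Stretching a Strategy

Let $D$ be a finite set. In each round, the controller picks an action, and an opponent picks a letter from a nonempty finite set that depends on the action. A letter $a$ carries a map $f_a:D\to D$ and a vector $g_a\in\mathbb R^D$ with $\|g_a\|\le1$ in the maximum norm. It acts on vectors by $\xi\mapsto\xi\circ f_a+g_a$. Words act by composition, so

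$$f_{vw}=f_v\circ f_w,\qquad g_{vw}=g_v\circ f_w+g_w.\tag{3}$$

We assume that $D$ contains a *clock*, a point fixed by every $f_a$ at which every $g_a$ equals 1. The *rank* of a map is the size of its image, and the rank of a word $w$ is that of $f_w$.

A strategy $\mu$ assigns an action to each word. A *$\mu$-play* is a finite word consistent with $\mu$. We call $w$ a *$(k,E)$-model* of $w'$ if

$$f_w=f_{w'}\quad\text{and}\quad\|g_{w'}-kg_w\|\le E.$$

The clock then gives $\big||w'|-k|w|\big|\le E$. By (3), models with the same $k$ can be concatenated, and their errors add.

A *stopping rule* $\tau$ is a set of nonempty words, none a proper prefix of another. A word is *within* $\tau$ if it has no proper prefix in $\tau$. We call $\tau$ *stretchable* if for every $\epsilon>0$ there is a constant $H$ with the following property.

> For every word $v$, real $K\ge1$ and strategy $\mu$, there is a strategy $\mu'$ such that each $\mu'$-play $w'$ with $vw'$ within $\tau$ has a $\mu$-play as a $(K,\epsilon|w'|+HK)$-model.

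The word $v$ allows us to begin while $\tau$ is already in progress.

A rule that stops no later than a stretchable rule is stretchable. Stretchable rules can also be run in succession. At the end of each piece we fix a model, and apply the definition to the continuation of $\mu$ after the models chosen so far. With $j$ pieces and a common constant $H$, the error is at most

$$\epsilon|w'|+jHK.\tag{4}$$

The next lemma removes the dependence on $j$ in one situation.

**Lemma 3 (Loops).** Let $F:D\to D$, and let $\tau$ be a stretchable rule whose words have rank at most that of $F$. Call $v\in\tau$ a *loop* if $F\circ f_v=F$. Then the rule that repeats $\tau$ until it yields a word that is not a loop is stretchable.

*Proof.* By (4), we may first finish any $\tau$-word in progress, so assume there is none. Fix $0<\delta\le1/28$. A *batch* repeats $\tau$, and ends after the first $\tau$-word that either is not a loop or has length at most $\delta$ times the length of the batch so far. The constants below do not depend on $K$ or $\mu$.

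*Step 1: one batch.* We show that there is $H_1$ such that, given $K$ and $\mu$, the controller can ensure the following. Every partial or complete batch $b'$ has a $\mu$-play $b$ as a $(k,6\delta|b'|)$-model, where

$$1\le k\le K,\qquad\text{and either } k=K\text{ or }|b|\le H_1.\tag{5}$$

Let $H$ be the constant of $\tau$ for accuracy $\delta$. Choose a positive integer $L\ge(2+1/\delta)H/\delta$, and put $t_j=2^jL$. Until time $t_0$, follow $\mu$ and take $b=b'$, $k=1$. At each time $t_j$ we will hold a $(k,4\delta t_j)$-model $b$, with $1\le k\le K$ and $\ell:=t_j/k\ge L$.

Between $t_j$ and $t_{j+1}$, stretch the continuation of $\mu$ after $b$ by the factor $k$, one $\tau$-word at a time. A $\tau$-word that lies in this window and does not end the batch is longer than $\delta t_j$. So at most $2+1/\delta$ pieces occur, and by (4) the added error is at most $2\delta t_j$. The total error is thus at most $6\delta t_j=3\delta t_{j+1}$ throughout the window, and at its end $\ell$ has doubled. We may therefore adjust the pair $(b,\ell)$ at time $t_{j+1}$, provided that this adds at most $\delta t_{j+1}$ to the error.

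Note that $\|g_b/\ell\|\le2$. Partition the possible values of $(f_b,g_b/\ell)$ into finitely many cells, say $R$, each with a single map and with diameter at most $\delta$. The adjustments are as follows.

- At a time $t_j\le KL$, record $(b,\ell)$ if its cell has no record. Otherwise replace it by the pair recorded there, and set $k=t_j/\ell$. This adds at most $\delta t_j$ to the error. A new record has twice the $\ell$ of an earlier record, so $L\le\ell\le\min\{t_j,2^RL\}$. In particular, $1\le k\le K$.
- At a time $t_j>KL$, keep $b$ and replace $k$ by $\min\{K,(1+\delta/2)k\}$. This adds at most $\delta t_j$ to the error, and $\ell$ remains larger than it was at time $t_{j-1}$.

After the last adjustment of the first kind, $k>2^{-R-1}K$. Hence $k=K$ after at most $R'$ adjustments of the second kind, where $R'$ depends only on $R$ and $\delta$. In any window with $k<K$, we have $|b|\le4t_j/k\le2^{R+R'+2}L$. This proves (5).

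*Step 2: many batches.* We maintain a $\mu$-play $w$, initially empty. Each batch is played as in Step 1, using the continuation of $\mu$ after $w$.

Suppose the $i$th batch $b_i'$ is complete and consists of loops. Let $b_i$ be its model and $k_i$ its factor, so that $|b_i'|\le2k_i|b_i|$. We either append $b_i$ to $w$ and set $\chi_i=1$, or discard it and set $\chi_i=0$. We always take $\chi_1=1$.

For a loop $v$, the fibers of $f_v$ refine those of $F$. By the rank assumption, the two partitions coincide. Therefore $f_v\circ f=f_v$ whenever $F\circ f=F$. It follows that $w$ and $w'=b_1'\cdots b_i'$ have the same map, whichever later models are discarded.

Write $b_i'=v_0v$, where $v$ is the last loop, and put $\theta_i=(g_{v_0}\circ f_v)/k_i$. Then $\theta_i\circ f=\theta_i$ whenever $F\circ f=F$. Since $|v|\le\delta|b_i'|$,

$$\|g_{b_i'}-k_i\theta_i\|\le\delta|b_i'|,\qquad\|g_{b_i}-\theta_i\|\le14\delta|b_i|,\qquad\|\theta_i\|\le|b_i'|/k_i\le2|b_i|.$$

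By (3),

$$\Big\|g_{w'}-\sum_l k_l\theta_l\Big\|\le\delta|w'|,\qquad\Big\|g_w-\sum_l\chi_l\theta_l\Big\|\le14\delta|w|.\tag{6}$$

Put $\alpha_i=k_i/K$ and $\Sigma_i=\sum_{l=2}^i(\chi_l-\alpha_l)\theta_l$. For $i\ge2$, choose $\chi_i$ to minimize the Euclidean norm $|\Sigma_i|_2$. Averaging the two choices with weights $\alpha_i$ and $1-\alpha_i$, and using (5), gives

$$|\Sigma_i|_2^2-|\Sigma_{i-1}|_2^2\le\alpha_i(1-\alpha_i)|\theta_i|_2^2\le2|D|H_1|b_i'|/K.$$

Thus

$$K\|\Sigma_i\|\le(2|D|H_1K|w'|)^{1/2}\le\delta|w'|+|D|H_1K/\delta.$$

Also $(1-\alpha_1)\|\theta_1\|\le2H_1$. Together with (6), this shows that $E=\|g_{w'}-Kg_w\|$ satisfies

$$E\le2\delta|w'|+14\delta K|w|+H_2K$$

for a constant $H_2$. Since $K|w|\le|w'|+E$, we obtain $E\le32\delta|w'|+2H_2K$.

Finally, append the model of the last batch $b'$, which may be unfinished or may end with a word that is not a loop. By (5), regarding it as a model with factor $K$ gives an error of at most $6\delta|b'|+H_1K$. As $\delta$ is arbitrarily small, the lemma follows. □

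**Lemma 4 (Stretching).** For every $\epsilon>0$ there is $H$ such that, for all $K\ge1$ and every strategy $\mu$, some strategy $\mu'$ has the following property. Every $\mu'$-play $w'$ has a $\mu$-play as a $(K,\epsilon|w'|+HK)$-model.

*Proof.* Let $\tau_r$ stop at the first nonempty prefix of rank at most $r$. The rule $\tau_{|D|}$ stops after one letter, and is stretchable with $\mu'=\mu$ and $H=1$. The rule $\tau_0$ never stops. It therefore suffices to pass from $\tau_r$ to $\tau_{r-1}$.

Let $G$ be a map and $\mathcal F$ a set of maps of rank $r$. Let $\tau(G,\mathcal F)$ repeat $\tau_r$ until, at the end of a repetition, the whole word $v$ satisfies $G\circ f_v\notin\mathcal F$. We show by induction on $|\mathcal F|$ that these rules are stretchable for all $G$.

For empty $\mathcal F$, the rule is $\tau_r$. Now let $F\notin\mathcal F$ have rank $r$. The rule $\tau(G,\mathcal F\cup\{F\})$ first runs $\tau(G,\mathcal F)$. If this ends with $G\circ f_v=F$, it then repeats $\tau(F,\mathcal F)$ until a word appears that is not a loop at $F$. Words of $\tau(F,\mathcal F)$ have rank at most $r$, so Lemma 3 and (4) complete the induction.

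When $G$ is the identity and $\mathcal F$ contains all maps of rank $r$, the rule $\tau_{r-1}$ stops no later than $\tau(G,\mathcal F)$. □

### 3.2 Growth Rates

Let $B(u,y)$ be nonnegative $d\times d$ matrices, $\sigma_0$ a nonnegative row vector, and $\mathcal K\subset\mathbb R^d$ a nonempty bounded set. With logarithms taken component-wise, define

$$\Phi(\xi,\Theta)=\inf_{k\in\mathcal K}\max_j(\xi_j+\Theta k_j),$$

$$S_n(\Theta)=\min_\mu\sum_{y_1,\dots,y_n}\exp\Phi\big(\log[\sigma_0B(u_0,y_1)\cdots B(u_{n-1},y_n)],\Theta\big).\tag{7}$$

**Lemma 5 (Growth Along Residue Classes).** Suppose $S_n>0$ for all $n$. There is an integer $m\ge1$ such that, for every $\theta>0$, the sequence $n^{-1}\log S_n(\theta n)$ has a finite limit along each residue class modulo $m$.

*Proof.* The sequence is bounded, because the positive entries of the products lie between $e^{-O(n)}$ and $e^{O(n)}$. As is customary in risk-sensitive control (see [FHH97]), we pass to a game.

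Fix $0<\eta<1$. For $b_1,\dots,b_l\ge0$ and any positive probability vector $q$,

$$\max_i b_i/q_i\ge\sum_ib_i.\tag{8}$$

The choice $q_i=(1-\eta)b_i/\sum_j b_j+\eta/l$ gives equality up to the factor $1/(1-\eta)$. If all the $b_i$ vanish, any $q$ does.

An action consists of a control $u$, a probability vector $q(\cdot)$ on $Y$, and probability vectors $q(\cdot|j,y)$ on $\{1,\dots,d\}$. Their entries must be at least $\eta/|Y|$ and $\eta/d$, respectively. The opponent picks $y$ and a self-map $f$ of $\{0,\dots,d\}$, with $f(0)=0$ and $B_{f(j)j}(u,y)>0$ whenever $f(j)\ne0$. Put

$$g(j)=\log\frac{B_{f(j)j}(u,y)}{q(y)\,q(f(j)|j,y)}$$

if $f(j)\neq0$, and $g(j)=0$ otherwise. The vector $\xi$ starts at $\log\sigma_0$, with coordinate 0 equal to $-\infty$, and moves to $\xi\circ f+g$.

Let $G_n$ be the value of the $n$-round game with terminal cost $\Phi(\xi,\theta n)$. The value functions are monotone in $\xi$ and commute with the addition of constants. The opponent can maximize all coordinates at once. Backward induction, using (8) once for each column and once for the sum over $y$, gives

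$$\log S_n(\theta n)\le G_n\le\log S_n(\theta n)-2n\log(1-\eta).$$

It suffices to show that $G_n/n$ converges along residue classes, with a modulus independent of $\eta$ and $\theta$.

For a set $\mathcal E$ of self-maps of $\{0,\dots,d\}$, let $\mathrm{Pre}(\mathcal E)$ consist of the maps $F$ for which some action guarantees $F\circ f\in\mathcal E$. The controller can force the next $l$ letters to have their composite map in $\mathcal E$ exactly when $\mathrm{Pre}^l(\mathcal E)$ contains the identity. The operator $\mathrm{Pre}$ acts on a finite set and does not depend on $\eta$ or $\theta$. Choose $m$ so that $\mathrm{Pre}^{l+m}=\mathrm{Pre}^l$ for all $l\ge m$.

Divide the vectors $g$ by a common bound $\bar g$. Add a clock, and add $m$ points of weight zero that every letter permutes cyclically. A word and its model then have the same length modulo $m$.

Fix $0<\epsilon<1/4$ and take $H$ from Lemma 4. Let $N\ge n\ge\max\{H,m\}/\epsilon$ with $N\equiv n\pmod m$, and put $K=N/n$. Let $\mu$ guarantee $G_n+1$ in $n$ rounds.

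Follow $\mu'$ for $N'=\lfloor(1-3\epsilon)N\rfloor$ rounds. The resulting word $w'$ has a $\mu$-play $w$ as a $(K,2\epsilon N)$-model. Hence

$$3\epsilon N\le N-N'\le4\epsilon N,\qquad\epsilon n\le n-|w|\le6\epsilon n.$$

These two remaining horizons are at least $m$ and are congruent modulo $m$.

Let $\mathcal E$ be the set of maps of the words $v$ that complete $w$ to a $\mu$-play of length $n$. By the choice of $m$, the controller can force a word $v'$ of length $N-N'$ that has the same map as one such $v$. Then $wv$ is a $(K,12\epsilon N)$-model of $w'v'$.

The function $\Phi$ is positively homogeneous in $(\xi,\Theta)$ and 1-Lipschitz in $\xi$. Therefore

$$G_N/N\le G_n/n+12\bar g\epsilon+O(1/n),$$

uniformly in $N$. Let $N\to\infty$ in the residue class, then $n\to\infty$ along a subsequence attaining the lower limit, and then $\epsilon\to0$. This proves convergence. □

## 4 The Infinite Horizon

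We now show that, under (F), a risk-sensitive optimal controller must preserve the minimax guarantee until shortly before time $t(\gamma)$. From then on it faces a minimax problem in which the logarithms of the probabilities act as initial costs.

**Lemma 6 (Reduction to a Finite Horizon).** Assume (F). There are data for (7), with $S_n>0$ for all $n$, and an integer $L$ such that

$$\gamma(V(\gamma)-W)=\log S_n(\gamma\beta^n)+O(\log\log\gamma)\tag{9}$$

as $\gamma\to\infty$, uniformly over the integers $n$ with $L\le t(\gamma)-n\le L+2$.

*Proof.* The *slack* of a path $\omega$ of length $n$ is $r(\omega)=\lambda^n(W-C_n(\omega))$. It evolves by $r'=\lambda(r-c)$. For a history $h$ of length $n$, put

$$e(h)=\min_\nu\max_\omega\{\bar J(\nu,x_n)-r(\omega)\},$$

where $\omega$ ranges over the paths of $h$, and $e(h)=-\infty$ if there are none. Thus $W+\beta^ne(h)$ is the minimax total cost given $h$. Splitting off the first control of $\nu$ gives the dynamic programming equation of [CM99] in the form

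$$e(h)=\beta\min_u\max_ye(huy).\tag{10}$$

Call $h$ *tight* if $e(h)=0$, and *critical* if $h$ and all its prefixes are tight. The empty history is tight. A control is *safe* at a tight $h$ if it attains the minimum in (10). Every safe control has a tight successor.

*Finiteness.* Let $h$ be tight, and let $r_*$ be its least slack. Then

$$r_*=\min_\nu\max_\omega\{\bar J(\nu,x_n)-(r(\omega)-r_*)\}\in[0,M].$$

Only the paths with $r(\omega)-r_*\le M$ affect the maximum, and these differences lie in the finite set $\Gamma\cap[0,M]$. So $r_*$ takes finitely many values. By (F) again, the slacks $r\le M+1$ that occur in tight histories form a finite set.

The *node* $I(h)$ is the set of pairs $(x_n,r(\omega))$, taken over the paths of $h$ with $r(\omega)\le M+1$. Only finitely many nodes arise from tight histories, and they are nonempty.

Since $r'-M\ge\lambda(r-M)$, a slack above $M+1$ stays above $M+1$. Hence $I(huy)$ is determined by $I(h)$, $u$ and $y$. Moreover, $I(h)$ determines $\max\{e(h),-1\}$. It follows that tightness and safety depend only on the node. It also follows that there is $\delta\in(0,1]$ such that, for every tight $h$,

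$$e(huy)=0\quad\text{or}\quad|e(huy)|\ge\delta.\tag{11}$$

*The matrices.* The $d$ indices are the triples $(I,x,r)$, where $I$ is a tight node and $(x,r)\in I$. For each $I$, fix a map $u\mapsto u_I$ of $U$ onto the safe controls. The entry of $B(u,y)$ from $(I,x,r)$ to $(I',x',r')$ is $P_{xx'}(u_I)Q_{x'y}(u_I)$ if $I'$ is the successor of $I$ under $(u_I,y)$ and $r'=\lambda(r-c(x,u_I,x'))$. All other entries are zero.

Let $\sigma_0$ place $\pi_0$ on the initial node. Let $\mathcal K$ consist of the vectors with entries $\bar J(\nu,x)-r$, one for each policy $\nu$.

Call a policy *$n$-safe* if it uses a safe control at every critical history of length less than $n$ that it generates. Let $\sigma_h(x,r)$ be the joint probability of $h$, final state $x$ and slack $r\le M+1$. By construction,

$$S_n(\Theta)=\min_{\mu\ n\text{-safe}}\ \sum_{h\text{ critical},\,|h|=n}\exp\Phi(\log\sigma_h,\Theta)>0,\tag{12}$$

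where the sum is over the histories generated by $\mu$.

*The estimate.* Choose $L$ with $\delta\lambda^L\ge\kappa+1$. Put

$$\Theta=\gamma\beta^n=\lambda^{t(\gamma)-n}\log\gamma,\qquad Z=e^{\gamma(V(\gamma)-W)}.$$

Then $e^{\delta\Theta}\ge\gamma^{\kappa+1}$, and $e^{-\kappa'}\gamma^{-\kappa}\le Z\le1$ by (2).

By (11), a policy that is not $n$-safe has $\bar J(\mu)\ge W+\delta\beta^n$. Lemma 1 then gives $E^\mu e^{\gamma(C-W)}\ge e^{-\kappa'}\gamma$. So for large $\gamma$ every optimal policy is $n$-safe. Apply Lemma 1, with risk parameter $\Theta$, to its continuation after each critical history of length $n$. This yields

$$Z\ge e^{-\kappa'}\Theta^{-\kappa}S_n(\Theta).$$

Conversely, follow a minimizer of (12). If the history ceases to be tight by time $n$, switch at once to a minimax optimal continuation. By (11), this ensures $C-W\le-\delta\beta^n$. The same bound holds on any path whose slack at time $n$ exceeds $M+1$. After a critical history of length $n$, use a policy $\nu$ that attains $\Phi$. We obtain

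$$Z\le\gamma^{-\kappa-1}+d\,S_n(\Theta).$$

For large $\gamma$, the first term is at most $Z/2$. Since $\Theta=O(\log\gamma)$, the two estimates give (9). □

**Theorem 1 (Second-Order Large-Risk Limit).** Assume (F), which holds in particular in the two cases of Lemma 2. There are an integer $m\ge1$ and a Lipschitz, $m$-periodic function $\Psi:\mathbb R\to[0,\kappa]$ such that

$$V(\gamma)=W-\frac{\log\gamma}{\gamma}\big[\Psi(t(\gamma))+o(1)\big],\qquad\gamma\to\infty.$$

If the initial state is known and the state is observed, then $\Psi$ is constant.

*Proof.* Apply Lemma 5 to the data of Lemma 6. Let $\phi_a(\theta)$ be the limit of $n^{-1}\log S_n(\theta n)$ along $n\equiv a\pmod m$. All these functions of $\theta$ are $(M+1)$-Lipschitz, so the convergence is uniform on compact sets. For $L\le t-n\le L+2$, put

$$\psi(n,t)=-\phi_n(\lambda^{t-n}\log\lambda)/\log\lambda.$$

When $t=t(\gamma)$, we have $\log\gamma=(1+o(1))\,n\log\lambda$. Thus (9) gives

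$$\frac{\gamma(W-V(\gamma))}{\log\gamma}=\psi(n,t(\gamma))+o(1).\tag{13}$$

Now $\psi(n+m,t+m)=\psi(n,t)$, every large $t$ is a value of $t(\gamma)$, and the left side of (13) does not involve $n$. Hence $\psi(n,t)$ is the same for all permitted $n$. Call it $\Psi(t)$. This function is $m$-periodic, and it is Lipschitz on each of the overlapping intervals $[n+L,n+L+2]$. Its range lies in $[0,\kappa]$ by (2).

If the state is always known, a tight node is a single pair $(x,r)$ with $r=\min_\nu\bar J(\nu,x)$. Then $S_n$ does not depend on $\Theta$. So $\Psi$ is constant on each of these intervals, and therefore everywhere. □

## 5 The Role of the Discount Factor

To construct MDPs without a periodic expansion, we first show that the second term records finite horizon values. Consider an MDP with signed costs and a terminal cost $c_T$. Put $\hat C_n=C_n+\beta^nc_T(x_n)$. For $\theta>0$ and $n\ge1$, define

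$$w_n=\lambda^n\min_\mu\max\hat C_n,\qquad\gamma_n=\theta n\lambda^n,\qquad\zeta_n=\frac1{\theta n}\log\min_\mu E^\mu e^{\gamma_n\hat C_n},$$

where the maximum is over the possible trajectories. Each of these has probability at least $p^{n+1}$, so

$$w_n-\frac{n+1}{\theta n}\log\frac1p\le\zeta_n\le w_n.\tag{14}$$

**Lemma 7 (Reading a Finite Horizon Value).** Suppose $(w_n)$ is bounded, and fix $\theta>0$. There is a second MDP with the same discount factor such that, if it has a periodic expansion with period $m$, then $\zeta_n$ converges along each residue class modulo $m$. Its costs are rational if $c$ and $c_T$ are.

*Proof.* By (14), $|\zeta_n|\le b$ for some $b>0$. Choose an integer $A\ge b$ with

$$(\lambda-1)A\ge2b+\frac{\log|Y|}{\theta},\qquad(1-\beta)A\ge\frac{\|c\|}{1-\beta}+2\|c_T\|,$$

and put $\rho=e^{-(2A+b)\theta}$.

Add a state $x^*$ and a cost-free absorbing state, both emitting uniformly distributed observations. The system starts at $x^*$ with probability $1/2$, and otherwise starts as before. Under the old controls, $x^*$ persists at zero cost with probability $\rho$, and is otherwise absorbed at cost $-2A$. A new control, *stop*, causes absorption. It costs $A$ at $x^*$, and $c_T(x)-A$ at an old state $x$.

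Put $\Omega_n=\frac12e^{(\zeta_n-A)\theta n}$. A policy that attains $\zeta_n$ and stops at time $n$ has

$$Ee^{\gamma_nC}\le\Omega_n+\tfrac12\rho^ne^{A\theta n}+\tfrac12e^{-2A\theta n}\le3\Omega_n.$$

A policy that stops before time $n$ on some observation sequence may do so at $x^*$. For such a policy,

$$Ee^{\gamma_nC}\ge\tfrac12(\rho/|Y|)^ne^{\lambda A\theta n}\ge\Omega_n.$$

For any other policy, the last condition on $A$ gives $C\ge\hat C_n-A\beta^n$ on all trajectories that start in an old state. So again $Ee^{\gamma_nC}\ge\Omega_n$.

The new MDP therefore satisfies

$$\gamma_nV(\gamma_n)=(\zeta_n-A)\theta n+O(1),$$

and its minimax value is 0 by (2). Finally, $\log\gamma_n\sim n\log\lambda$, and $t(\gamma_n)-n$ converges. Substitution in (1) proves the claim. □

A *Salem number* is a real algebraic integer greater than 1 whose other conjugates have modulus at most 1, with equality for at least one of them. Salem numbers are units. The next lemma adapts an argument of Schmidt [Sch80] to the continuous map

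$$T(z)=\lambda\,\mathrm{dist}(z,\mathbb Z).$$

**Lemma 8 (Infinite Orbits).** Every $\xi\in(0,\frac12)\setminus\mathbb Q(\lambda)$ has an infinite orbit under $T$. If $\lambda$ is neither a Pisot nor a Salem number, then so does some rational $\xi\in(0,\frac12)$.

*Proof.* Write $z_0=\xi$ and $z_{k+1}=\lambda e_k(z_k-a_k)$. Here $a_k$ is a nearest integer to $z_k$ and $e_k=\pm1$, with ties broken by a fixed rule. Since $a_0=0$, $z_k$ equals $\pm\lambda^k\xi$ plus an integer polynomial in $\lambda$ of degree less than $k$. So a repetition $z_k=z_l$ forces $\xi\in\mathbb Q(\lambda)$.

Suppose that all rational $\xi\in(0,\frac12)$ have finite orbits. A repetition for $\xi=1/3$, multiplied by 3, shows that $\lambda$ is an algebraic integer. Let $\lambda'$ be a conjugate with $|\lambda'|>1$. For rational $\xi$, the images of the $z_k$ under the embedding $\lambda\mapsto\lambda'$ are bounded. Solving the recursion gives

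$$\xi=h(\xi):=\sum_{k\ge0}e_0\cdots e_{k-1}a_k(\lambda')^{-k}.$$

The series defines $h$ on all of $(0,\frac12)$. It is continuous at every $\xi\notin\mathbb Q(\lambda)$, because such an orbit avoids $\frac12\mathbb Z$. Thus $h(\xi)=\xi$ at these points as well. But $T(\beta\xi)=\xi$ gives $h(\beta\xi)=h(\xi)/\lambda'$, so $\lambda'=\lambda$. Hence $\lambda$ is a Pisot or a Salem number. □

**Theorem 2 (Characterization of the Discount Factors).** Let $0<\beta<1$.

(a) All finite, partially observed MDPs with discount factor $\beta$ and rational costs have a periodic expansion if and only if $1/\beta$ is a Pisot number. For rational $\beta$, this means that $1/\beta$ is an integer.

(b) For every $\beta$, some finite, partially observed MDP with real costs has no periodic expansion.

*Proof.* Sufficiency in (a) follows from Theorem 1. For the remaining claims we use Lemma 7. By Lemma 8, Case 1 below proves (b), and it proves necessity in (a) unless $\lambda$ is a Salem number.

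*Case 1: the orbit $z_k=T^k\xi$ of some $\xi\in(0,\frac12)$ is infinite.* Take an initial state, two further states $+$ and $-$, a single observation, and $c_T=0$. Each transition leads to $+$ or $-$ with probability $1/2$. The first transition costs $\xi$ or $-\xi$, respectively. A control is a pair of integers $a,b\in[0,\lambda]$, and the later transitions cost

$$c(+\to+)=-a,\quad c(-\to+)=a,\quad c(-\to-)=b,\quad c(+\to-)=-b-1.$$

Let $s_k^\pm$ be the largest value of $\lambda^kC_k$ on the paths that end in $\pm$. Then $s_1^\pm=\pm z_1$, and

$$s_{k+1}^+=\lambda\max\{s_k^+-a,\ s_k^-+a\},\qquad s_{k+1}^-=\lambda\max\{s_k^-+b,\ s_k^+-b-1\}.$$

By induction, $s_k^\pm\ge\pm z_k$ under every policy. Equality holds if $a$ is always a nearest integer to $z_k$ and $b=\lfloor z_k\rfloor$. Thus $w_n=z_n$, which is bounded.

Under this last policy, the two entries of each maximum differ by at least $2d_k$, where $d_k=\mathrm{dist}(z_k,\frac12\mathbb Z)$. Another induction gives

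$$E[e^{\gamma C_n};\,x_n=\pm]\le2^{-n}e^{\pm\gamma\beta^nz_n}\prod_{k=1}^{n-1}\big(1+e^{-2\gamma\beta^kd_k}\big).$$

Every path has probability $2^{-n}$, so

$$0\le\theta(\zeta_n-z_n)+\log2\le\frac1n\sum_{k=1}^{n-1}e^{-2\theta nd_k}+\frac{\log2}{n}.\tag{15}$$

We will use the following observation twice. If $O$ is finite and $T(O)\subset O$, there is $\epsilon_O>0$ such that $\mathrm{dist}(Tz,O)=\lambda\,\mathrm{dist}(z,O)$ whenever $\mathrm{dist}(z,O)\le\epsilon_O$. Consequently, an infinite orbit cannot eventually stay within $\epsilon_O$ of $O$.

Let $O$ be the finite union of the periodic orbits that meet $\frac12\mathbb Z$. Choose $\theta>(\log2)/\epsilon_O$, and suppose that $\zeta_n$ converges along the residue classes modulo some $m$. By (14), the limit points of $z_n$ along one class differ by less than $\epsilon_O$.

If a point of $O$ were a limit point of $(z_n)$, then by continuity of $T$ every class would have a limit point in $O$. The orbit would eventually stay within $\epsilon_O$ of $O$, which is impossible. Thus no periodic point of $\frac12\mathbb Z$ is a limit point.

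At a nonperiodic point, the least return time to the $\epsilon$-neighborhood tends to infinity as $\epsilon\to0$, again by continuity. Hence the upper density of $\{k:d_k<\epsilon\}$ tends to 0 with $\epsilon$, and the right side of (15) tends to 0.

Therefore $z_n$ converges along each class. The limits form a finite invariant set, which contradicts the observation.

*Case 2: $\lambda$ is a Salem number.* Fix an integer $a\ge\lambda$. Feng's theorem [Fen16] states that, if $1<\lambda<a+1$ and $\lambda$ is not a Pisot number, the values at $\lambda$ of the integer polynomials with coefficients in $[-a,a]$ are dense in $\mathbb R$.

A *digit* is an element of $\frac12\mathbb Z\cap[-2a,2a]$. A string of digits drives a *register* by

$$z_0=0,\qquad z_{k+1}=\lambda(z_k+d_k).$$

The string is *admissible* if exactly one of its digits is not an integer. Let $\epsilon_i$ be the least value of $|z_i|$ over the admissible strings of length $i$. This sequence has three properties.

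- It is nonincreasing, since a string can be prefixed by 0.
- It satisfies $2\epsilon_i\ge(4ai)^{1-\deg\lambda}$. Indeed, $2z_i$ is congruent to a power of the unit $\lambda$ modulo $2\mathbb Z[\lambda]$. It is therefore a nonzero algebraic integer, and its other conjugates have modulus at most $4ai$.
- It tends to 0. Take $d_0=1/2$, and then let $-d_k$ be a nearest integer to $z_k$. This keeps $|z_k|\le\lambda/2$ and $|d_k|\le a$. By Feng's theorem, for large $i$ we can add an integer string with digits in $[-a,a]$ that makes $|z_i|$ as small as we wish.

Choose an integer $H$ with $\beta(1-\beta)H\ge2a$. Put

$$H'=\lceil\lambda H\rceil,\qquad H''=\lceil\lambda(H+2a)\rceil,\qquad\eta_i=\beta^i\epsilon_i,$$

so that $\eta_{i+1}\le\beta\eta_i$. Let $i(n)$ be the least $i$ with $\lambda^{n-1}\eta_i\le H$, and let $\ell(n)=n-i(n)$.

By the three properties, $\ell(n)$ has increments 0 or 1, is $O(\log n)$, and tends to infinity. Hence there is a residue $j$ such that $\ell(n)\equiv j\pmod4$ on arbitrarily long intervals. Also, $\ell(n)\equiv j+2\pmod 4$ infinitely often.

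The MDP has two registers. The controller picks the digits $d_k$ of $z$. The digits $d_k'$ of $z'$ are drawn independently and uniformly, and $y_{k+1}=d_k'$. A hidden *branch*, drawn uniformly at the start from $\{1,2\}\times\{+,-\}$, never changes. Branch $(1,\pm)$ pays $\pm d_k$ and branch $(2,\pm)$ pays $\pm d_k'$. Their accumulated costs are thus $\pm\beta^kz_k$ and $\pm\beta^kz_k'$.

The controller has two further options, each available once.

- *Freeze* at time $i-1$. This replaces by zero all $d_k$ with $k\ge i$ and all $d_k'$ with $k\ge i-1$.
- *Discharge* with a sign $s$. Instead of the current digit, branch $(2,s)$ pays $-H''$ and branch $(2,-s)$ pays $H$. Both pay nothing afterwards.

The history is *proper* at time $n$ if all of the following hold:

1. A freeze has occurred, with $n-i\equiv j\pmod4$.
2. The string of $z$ is admissible.
3. A discharge has occurred, or the string of $z'$ is not admissible.

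The terminal cost of the branches $(1,\pm)$ is $-H'$ if the history is proper, and 1 otherwise. That of the branches $(2,\pm)$ is 0 after a discharge, and $-H''$ otherwise. The state need not store the registers, so finitely many states suffice. All costs are rational.

Consider the rule that discharges as soon as $|z_k'|>H$, with $s$ the sign of $z_k'$. It keeps $\hat C_n\le0$ on the branches $(2,\pm)$. Combined with zero digits, it gives $w_n\le1$. The branches $(1,\pm)$ give $w_n\ge-H'$, so $(w_n)$ is bounded.

Let $n$ be large and $\ell(n)\equiv j$. Use this rule, freeze with $i=i(n)$, and play a string that attains $\epsilon_i$. Then $|z_n|\le\lambda H\le H'$. If the string of $z'$ is admissible, then $|z_{n-1}'|\ge\lambda^{n-1}\eta_{i-1}>H$, so a discharge occurs by time $n-1$. The history is therefore proper, and $w_n\le0$.

Now let $n$ be large and $\ell(n)\equiv j+2$, and take any policy. With positive probability, the random digits form a string attaining $\epsilon_{i(n)+1}$, followed by zeros. For this string, $|z'_{n-1}|\le\beta H$. The relation $z_k'=\beta z_{k+1}'-d_k'$ then gives $|z_k'|\le\beta H$ for all $k<n$. There are three possibilities.

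- The history is not proper. Then one of the branches $(1,\pm)$ has $\lambda^n\hat C_n\ge1$.
- It is proper and $i\le i(n)-2$. Then $|z_n|\ge\lambda^n\eta_i>\lambda^2H\ge H'+1$, with the same conclusion.
- It is proper and $i\ge i(n)+2$. The freeze leaves the random string intact, so a discharge has occurred. Branch $(2,-s)$ then has $\lambda^n\hat C_n\ge(1-\beta)H\ge1$.

Thus $w_n\le0$ on arbitrarily long intervals, while $w_n\ge1$ infinitely often. For every $m$, some residue class contains infinitely many indices of each kind. If $\theta>\log(1/p)$, then (14) shows that $\zeta_n$ does not converge along that class. □

## 6 Machine Overhaul Example

A machine is sound or has a latent defect, each with probability $1/2$, and the observations carry no information. It may be overhauled once. An overhaul costs $-1$ if the machine is sound, and $+1$ if the defect is still present. In each period without an overhaul, the defect persists with probability $\rho\in(0,1)$, and otherwise clears at cost $-1$. All other costs are zero, and nothing is charged after an overhaul or a clearing.

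Each path has at most one nonzero cost. So the nonzero points of $\Gamma$ have the form $\pm\lambda^i$ or $\pm\lambda^i\pm\lambda^j$ with $i\ge j\ge1$, and their modulus is at least $(1-\beta)\lambda^i$. Hence (F) holds for every $\beta$.

The only minimax optimal policy is never to overhaul. It gives $W=0$ and $Ee^{\gamma C}\ge1/2$. An overhaul at time $k$ gives

$$2Ee^{\gamma C}=e^{-\gamma\beta^k}+\rho^ke^{\gamma\beta^k}+\sum_{j<k}(1-\rho)\rho^je^{-\gamma\beta^j}.$$

The sum is at most the first term, so

$$\gamma(W-V(\gamma))=\max_k\min\{\gamma\beta^k,\ k\log(1/\rho)-\gamma\beta^k\}+O(1).$$

The maximum is of order $\log\gamma$, and it is approached only for $k=t(\gamma)+O(1)$. With $\kappa_0=\log(1/\rho)/\log\lambda$, we find

$$\Psi(t)=\max_{k\in\mathbb Z}\min\{\lambda^{t-k},\ \kappa_0-\lambda^{t-k}\}.$$

This function has period 1 and oscillates between $\kappa_0/(1+\lambda)$ and $\kappa_0/2$. For $\beta=\rho=1/2$, the ratio $\gamma(W-V(\gamma))/\log\gamma$ has lower limit $1/3$ and upper limit $1/2$.

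So the order of the bound (2) is attained, and $\Psi$ cannot in general be replaced by a constant. The two criteria also select different policies. For all large $\gamma$, every risk-sensitive optimal policy overhauls the machine, and its worst-case cost exceeds $W$ by an amount of exact order $\gamma^{-1}\log\gamma$.

## 7 Conclusions

For finite, discounted MDPs, the gap between the minimax and risk-sensitive values is $O(\gamma^{-1}\log\gamma)$, and this order is attained. Under condition (F), its coefficient is asymptotically periodic in $\log_{1/\beta}(\gamma/\log\gamma)$. With integer period, this law holds for all partially observed MDPs with rational costs precisely when $1/\beta$ is a Pisot number. The proof identifies $\Psi$ as a limit of finite horizon values. It gives no rate for the $o(1)$ term, and it does not determine the order of the gap when $\Psi$ vanishes.
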